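\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{prop}[theorem]{Proposition}

\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\def\Pr{\qopname\relax n{\mathbf{Pr}}}
\def\Ex{\qopname\relax n{\mathbf{E}}}

\title{The Multilinear Extension Beyond Matroids:\\
Integrality Gaps and Contention Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
The multilinear extension of a submodular function has no integrality gap
over a matroid polytope. This fact, due to Calinescu, Chekuri, P\'al and
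Vondr\'ak \cite{ccpv}, is at the center of the account of submodular
maximization in Dughmi's survey \cite{dughmi}. We ask how far it extends to
other downwards-closed constraints. The standard tool for such constraints
is a \emph{contention resolution scheme} \cite{cvz}, which samples the
elements independently and then discards some of them to restore
feasibility. The loss of the best scheme is the \emph{correlation gap}
$\kappa$ of the constraint, a quantity defined by linear objectives alone.
This suggests that $\kappa$ might determine the integrality gap $\alpha$ of
the multilinear extension, at least up to a constant factor. The theory in
\cite{cvz} gives neither inequality. Its guarantee for submodular functions
needs the scheme to be monotone, and it does not say whether a constraint
with no good scheme can be rounded in another way.

\paragraph{Contributions}
We determine what each of $\alpha$ and $\kappa$ implies about the other,
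independently of the size $n$ of the ground set. Throughout, objectives are
nonnegative and submodular, and the polytope is the convex hull of a
downwards-closed set system. After observing that $\alpha=1$ holds only for
matroids, we prove two results.
\begin{itemize}
\item The supremum of $\alpha$ over set systems with $\kappa\le K$ is
  $(1+o(1))\,K\ln K/\ln\ln K$ as $K\to\infty$ (Theorem \ref{thm:sharp}).
  Thus any contention resolution scheme, monotone or not, bounds the
  integrality gap, but an unbounded extra factor must be paid.
\item No function of $\alpha$ bounds $\kappa$. For every fixed
  $\epsilon\in(0,1]$ and all large $n$, we construct a set system with
  $\alpha\le1+\epsilon$ and
  $\kappa\ge\exp(\frac1{11}\sqrt{\epsilon\ln n})$ (Theorem
  \ref{thm:example}). It is rounded almost as well as a matroid, although
  the guarantee of every contention resolution scheme tends to zero.
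  Moreover, the intersection of two such polytopes can have an unbounded
  integrality gap for a linear objective.
\end{itemize}
Both results concern the existence of good integral solutions, and we make
no claims about running time. The second builds on the Gaussian rounding of
Adamczyk, Ueltzen and Vondr\'ak \cite{auv}. Further related work is
discussed alongside each result.

\section{Preliminaries}
\subsection{The Multilinear Extension}
Let $X$ be a ground set of $n$ elements. For $f:2^X\to\RR$ and $i\notin S$,
write $f(i\mid S)=f(S\cup\set{i})-f(S)$. The function $f$ is
\emph{submodular} if each $f(i\mid\cdot)$ is nonincreasing. For
$x\in[0,1]^X$, let $R(x)$ contain each $i$ independently with probability
$x_i$. The \emph{multilinear extension} of $f$ is $F(x)=\Ex f(R(x))$. For
submodular $f$ it is \emph{up-concave}, meaning concave along every
nonnegative direction (see \cite{dughmi}). We will use a standard
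consequence.

\begin{fact}\label{fact:move}
  Let $f$ be nonnegative and submodular, $y,y'\in[0,1]^X$, and
  $\lambda,\mu\in[0,1]$. If $y'\ge\lambda y$ and $\one-y'\ge\mu(\one-y)$,
  then $F(y')\ge\lambda\mu F(y)$.
\end{fact}
\begin{proof}
  Let $z$ be the coordinatewise minimum of $y$ and $y'$. We can write
  $z=\lambda y+(1-\lambda)z_0$ with $0\le z_0\le y$, and
  $y'=\mu z+(1-\mu)z_1$ with $z\le z_1\le\one$. Up-concavity and
  nonnegativity give $F(z)\ge\lambda F(y)$ and $F(y')\ge\mu F(z)$.
\end{proof}

\subsection{Set Systems and Integrality Gaps}
A \emph{set system} will always mean a family $I\sse2^X$ that is closed
under taking subsets and contains a nonempty set. Its members are
\emph{feasible}, and $P(I)$ is the convex hull of their indicator vectors.

\begin{definition}
  The \emph{integrality gap} $\alpha(I)$ is the least $\alpha$ such that
  $F(x)\le\alpha\max_{S\in I}f(S)$ for all nonnegative submodular $f$ and
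  all $x\in P(I)$.
\end{definition}

Our upper bounds on $\alpha$ allow non-monotone functions, while our lower
bounds use coverage functions. All of the results therefore remain true if
the definition is restricted to monotone functions.

\subsection{Contention Resolution}
\begin{definition}
  The \emph{correlation gap} $\kappa(I)$ is the least $\kappa$ such that,
  for all $x\in P(I)$ and $w\in\RR_{\ge0}^X$,
  \[ w\cdot x\le\kappa\,\Ex\max_{S\in I}w(S\cap R(x)). \]
\end{definition}

A \emph{contention resolution scheme} assigns to each $x\in P(I)$ a
randomized map $\pi$ that sends every $R\sse X$ to a feasible subset
$\pi(R)\sse R$. It is \emph{$c$-balanced} if
$\Pr[i\in\pi(R(x))]\ge cx_i$ for all $x$ and $i$. It is \emph{monotone} if
$\Pr[i\in\pi(R)]\ge\Pr[i\in\pi(R')]$ whenever $i\in R\sse R'$.

\begin{theorem}(\cite{cvz})\label{thm:cvz}
  A set system $I$ has a $c$-balanced scheme if and only if
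  $c\le1/\kappa(I)$. If a $c$-balanced scheme is monotone, then
  $\Ex f(\pi(R(x)))\ge cF(x)$ for every nonnegative monotone submodular $f$
  and every $x\in P(I)$.
\end{theorem}

\section{Comparing Distributions}
Each of our two theorems rests on a comparison between a dependent
distribution and an independent one. This section proves the two
comparisons.

\subsection{Conditioning and Thinning}
A scheme that is not monotone may accept an element only in samples where
its marginal value is small. We will undo the damage by evaluating that
marginal against a random part of the sample. For $\tau\in(0,1)$ and
$h:2^X\to\RR$, let $h_\tau(R)$ be the expected value of $h$ on the set that
keeps each element of $R$ independently with probability $\tau$. The next
lemma says that $h_\tau$ cannot be very small on an event of moderate
probability. It is a one-sided relative of reverse hypercontractivity
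\cite{borell,mos}, and its proof follows the usual pattern for such
inequalities.

\begin{lemma}\label{lem:thin}
  Let $r>0$ and $\tau\in(0,1)$ satisfy $\sigma:=((1-\tau)^{-r}-1)/r\le1$.
  Let $h:2^X\to\RR_{\ge0}$ be nonincreasing, let $x\in[0,1]^X$, and let
  $a:2^X\to[0,1]$ have $\Ex a(R(x))\ge c\ge0$. Then
  \[ \Ex\big[a(R(x))\,h_\tau(R(x))\big]\ge c^{1+1/r}\,\Ex h(R(\sigma x)). \]
\end{lemma}
\begin{proof}
  By continuity we may assume $h>0$. We first show that
  \begin{equation}\label{eq:reverse}
    \big(\Ex\, h_\tau(R(x))^{-r}\big)^{-1/r}\ge\Ex h(R(\sigma x)).
  \end{equation}
  Suppose $X$ has one element, and scale $h$ so that its values are $1$ and
  $1-\delta$. Convexity of $s\mapsto(1-s)^{-r}$, used once for a chord and
  once for a tangent, gives
  \[ 1-x+x(1-\tau\delta)^{-r}\le1+x\delta\big((1-\tau)^{-r}-1\big)
     =1+r\sigma x\delta\le(1-\sigma x\delta)^{-r}, \]
  which is \eqref{eq:reverse}. For larger $X$, fix $j\in X$ and define a
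  positive nonincreasing function on subsets of $X\sm\set{j}$ by
  $\bar h(S)=(1-\sigma x_j)h(S)+\sigma x_jh(S\cup\set{j})$. Condition on
  $R(x)\sm\set{j}=Q$, and average $h$ over the thinning of $Q$. What remains
  is a nonincreasing function of coordinate $j$. By the one-element case,
  the conditional expectation of $h_\tau(R(x))^{-r}$ is at most
  $\bar h_\tau(Q)^{-r}$. Averaging over $Q$ and applying induction to
  $\bar h$ proves \eqref{eq:reverse}.

  Finally, H\"older's inequality and $a\le1$ give, with expectations over
  $R(x)$,
  \[ c\le\Ex a\le\big(\Ex[a h_\tau]\big)^{r/(r+1)}
     \big(\Ex[h_\tau^{-r}]\big)^{1/(r+1)}. \]
  Raise both sides to the power $1+1/r$ and apply \eqref{eq:reverse}.
\end{proof}

\subsection{Gaussian Threshold Distributions}\label{sec:gauss}
Next we describe distributions that have small support and are nearly as
good as the independent distribution for every nonnegative submodular
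function. The idea is due to Adamczyk, Ueltzen and Vondr\'ak \cite{auv}.
They threshold correlated Gaussians to interpolate between the multilinear
and Lov\'asz extensions, and use this to build universal families of sets
for submodular maximization. We include a proof of the version we need.

Let $n$ be large, $d=\lceil\sqrt n\rceil$ and $\rho=n^{-1/5}$. Fix unit
vectors $v_i\in\RR^d$, for $i\in X$, with $|v_i\cdot v_j|\le\rho$ whenever
$i\ne j$. Normalized random sign vectors have this property with high
probability, by Hoeffding's inequality. Let $\Phi$ be the standard normal
distribution function. For $y\in[0,1]^X$ and $g\in\RR^d$, define
\[ T(y,g)=\set{i\in X:\Phi(g\cdot v_i)\le y_i}. \]
This set grows with $y$. When $g$ is a standard Gaussian vector, it has
marginals $y$.

\begin{fact}\label{fact:count}
  For fixed $y$, the set $T(y,g)$ takes at most $(n+1)^d$ values.
\end{fact}
\begin{proof}
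  Any $d+1$ of the vectors $v_i$ satisfy a linear dependence, which excludes
  at least one pattern of membership on the corresponding elements. The
  family thus has VC dimension at most $d$, and the Sauer--Shelah lemma
  applies.
\end{proof}

\begin{lemma}\label{lem:gauss}
  Let $f$ be nonnegative and submodular, $\eta>0$, and
  $y\in[\eta,1-\eta]^X$. For a standard Gaussian $g$, we have
  $\Ex f(T(y,g))\ge(1-O(\sqrt\rho/\eta))F(y)$, with an absolute implied
  constant.
\end{lemma}
\begin{proof}
  Put $s_i=\Phi^{-1}(y_i)$ and $Z_i=g\cdot v_i$. Let
  $Z'_i=\sqrt\rho\,\xi+\sqrt{1-\rho}\,\xi_i$, where $\xi$ and the $\xi_i$
  are fresh independent standard normals. Take smooth nonincreasing
  functions $\chi_i:\RR\to[0,1]$ with bounded derivatives, and let
  $H(z)=F((\chi_i(z_i))_{i\in X})$. Submodularity gives
  $\partial_i\partial_jH\le0$ for $i\ne j$. With
  $Z^u=\sqrt{1-u}\,Z+\sqrt u\,Z'$, Gaussian integration by parts yields
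  \[ \frac{d}{du}\Ex H(Z^u)=\frac12\sum_{i\ne j}(\rho-v_i\cdot v_j)\,
     \Ex\,\partial_i\partial_jH(Z^u)\le0, \]
  as in the proof of Slepian's inequality. Letting $\chi_i$ tend to the
  indicator of $(-\infty,s_i]$, we obtain
  \[ \Ex f(T(y,g))\ge\Ex f(\set{i:Z'_i\le s_i})=\Ex_\xi F(y'),
     \qquad y'_i=\Phi\Big(\frac{s_i-\sqrt\rho\,\xi}{\sqrt{1-\rho}}\Big). \]
  Both $\Phi'(s)$ and $s\Phi'(s)$ are bounded, so
  $\Delta:=\|y'-y\|_\infty=O(\sqrt\rho\,|\xi|+\rho)$. We have
  $F(y')\ge(1-2\Delta/\eta)F(y)$: this is trivial if $\Delta>\eta$, and
  otherwise follows from Fact \ref{fact:move} with
  $\lambda=\mu=1-\Delta/\eta$. Now average over $\xi$.
\end{proof}

\section{Implications for Integrality Gaps}
\subsection{Set Systems with No Integrality Gap}
In its exact form, the guarantee of pipage rounding extends to no other set
system. We regard this observation as folklore. A similar converse for
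negatively correlated rounding appears in \cite{swap}.

\begin{prop}\label{prop:exact}
  We have $\alpha(I)=1$ if and only if $(X,I)$ is a matroid.
\end{prop}
\begin{proof}
  One direction is pipage rounding \cite{ccpv,dughmi}. If $(X,I)$ is not a
  matroid, then the exchange property fails in its smallest form
  \cite[Chapter 39]{schrijver}: there are a set $C$ and distinct
  $a,b,c\notin C$ such that $C\cup\set{a}$ and $C\cup\set{b,c}$ are
  feasible, while $C\cup\set{a,b}$ and $C\cup\set{a,c}$ are not. Let
  $f(S)=|S\cap(C\cup\set{a})|+\min(1,|S\cap\set{b,c}|)$. Every feasible set
  has value at most $|C|+1$. At the midpoint of the two feasible sets above,
  $F$ equals $|C|+5/4$.
\end{proof}

\subsection{New Result: The Largest Integrality Gap for a Given Correlation Gap}
Theorem \ref{thm:cvz} bounds the integrality gap only through monotone
schemes, and these can be weaker than general ones. For bipartite matchings,
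Bruggmann and Zenklusen \cite{bz} show that the best monotone scheme is
about $0.476$-balanced, whereas Nuti and Vondr\'ak \cite{nv} give a
$0.509$-balanced scheme. We first show that an arbitrary scheme suffices.
The proof adds the sampled elements in random order and collects the
marginals of those that come early. Their predecessors form a thinned
sample, to which Lemma \ref{lem:thin} applies.

\begin{lemma}\label{lem:upper}
  Suppose $\kappa(I)\le K$. For any $A>0$, put $B=1+(\ln K)/A$ and
  $\lambda=(e^A-1)/A$. Then
  \[ \alpha(I)\le\frac{KB}{1-e^{-B/\lambda}}. \]
\end{lemma}
\begin{proof}
  Fix $f$ and $x\in P(I)$, let $\pi$ come from a $(1/K)$-balanced scheme,
  and let $R=R(x)$. Give the elements independent exponential arrival times
  of mean $1$, independent of $R$ and $\pi$. Let $R_{<i}$ consist of the
  elements of $R$ that arrive before $i$. For $Q\sse X\sm\set{i}$ define
  $h^i(Q)=\max(0,f(i\mid Q))$, a nonincreasing function. The set
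  $S=\set{i\in\pi(R):h^i(R_{<i})>0}$ is feasible. Adding its elements in
  order of arrival and using submodularity,
  \begin{equation}\label{eq:prune}
    f(S)\ge f(\emptyset)+\sum_{i\in\pi(R)}h^i(R_{<i}).
  \end{equation}

  Fix $i$ with $x_i>0$. Condition on $i\in R$ and on $i$ arriving at a time
  $u\in(0,1/\lambda]$. Then $R_{<i}$ is a thinning of $R\sm\set{i}$ with
  $\tau=1-e^{-u}$. Apply Lemma \ref{lem:thin} on $X\sm\set{i}$ with
  $a(Q)=\Pr[i\in\pi(Q\cup\set{i})]$, $c=1/K$ and $r=A/u$, so that
  $\sigma=\lambda u$. The conditional expected contribution of $i$ to
  \eqref{eq:prune} is at least
  $K^{-1-u/A}\,\Ex h^i(R(\lambda ux)\sm\set{i})$.

  Define $\psi(\sigma)=\sum_ix_i\Ex h^i(R(\sigma x)\sm\set{i})$. This
  function is nonincreasing and is at least $\frac{d}{d\sigma}F(\sigma x)$.
  Integrating against the density $e^{-u}$ and summing over $i$, we get
  \begin{align*}
    \Ex f(S)-f(\emptyset)
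    &\ge\frac1K\int_0^{1/\lambda}e^{-Bu}\psi(\lambda u)\,du
     \ge\frac1K\int_0^{1/\lambda}e^{-Bu}\,du\int_0^1\psi(\sigma)\,d\sigma\\
    &\ge\frac{1-e^{-B/\lambda}}{KB}\,\big(F(x)-f(\emptyset)\big).
  \end{align*}
  The second step is Chebyshev's integral inequality for two nonincreasing
  functions. The last coefficient is at most $1$ and $f(\emptyset)\ge0$, so
  the lemma follows.
\end{proof}

The matching example has $N=\lceil k\ln\ln k\rceil$ disjoint \emph{rows} of
$k$ elements each. Let $I_k$ consist of the sets that lie within a single
row. Systems of this kind are familiar from lower bounds for online
selection \cite{bik}. A scheme can profit from the fact that some row
receives unusually many sampled elements. That is of no use to an objective
for which the elements of a row are substitutes. The work lies in bounding
the correlation gap at every point of the polytope.

\begin{lemma}\label{lem:rows}
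  Let $b=\ln k/\ln\ln k$. As $k\to\infty$, we have
  $\alpha(I_k)\ge(1-o(1))k$, witnessed by a coverage function, and
  $\kappa(I_k)\le(1+o(1))k/b$.
\end{lemma}
\begin{proof}
  Let $f(S)$ count the rows that meet $S$. Feasible sets have value at most
  $1$, while $\one/N\in P(I_k)$ and
  $F(\one/N)=N(1-(1-1/N)^k)=(1-o(1))k$.

  Now fix $x\in P(I_k)$ and weights $w$. Let $p_j$ be the largest coordinate
  of $x$ in row $j$, so that $\sum_jp_j\le1$, and ignore rows with $p_j=0$.
  We make two changes. First, for $i$ in row $j$, replace $x_i$ by $p_j$ and
  $w_i$ by $w_ix_i/p_j$. Second, average the weights within each row.
  Neither change affects $w\cdot x$. Neither increases the expected weight
  of the best row, by Jensen's inequality: in the first case we generate the
  old sample by randomly discarding elements of the new one, and in the
  second we permute each row at random. We may thus assume that row $j$ has
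  marginals $p_j$ and weights $w_j$. With independent
  $Z_j\sim\mathrm{Bin}(k,p_j)$ and $V=\Ex\max_jw_jZ_j$, we must show that
  $\sum_jw_jp_j\le(1+o(1))V/b$.

  Order the rows by decreasing weight. For $u\in(0,1]$, let $W(u)=w_j$ for
  the first $j$ with $p_1+\dots+p_j\ge u$, and let $W(u)=0$ if there is no
  such $j$. Then $\sum_jw_jp_j=\int_0^1W$. Put $u_1=1/\ln\ln k$ and
  $u_2=1/\ln k$, and fix $\delta\in(0,1)$. We claim that
  \begin{equation}\label{eq:three}
    W(u_1)\le\frac{(1+o(1))V}{\delta b},\qquad
    W(u_2)\le\frac{(3+o(1))V}{b},\qquad
    \int_0^{u_2}W\le4u_2V.
  \end{equation}

  For the first two bounds, let $(u,s)$ be $(u_1,\lfloor\delta b\rfloor)$ or
  $(u_2,\lfloor b/3\rfloor)$, and assume $W(u)>0$. The set $J$ of rows with
  weight at least $W(u)$ has $\sum_{j\in J}p_j\ge u$. It suffices to show
  that $\max_{j\in J}Z_j\ge s$ with probability $1-o(1)$. If some $j\in J$
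  has $kp_j\ge2s$, then $\Pr[Z_j<s]\le2/s$ by Chebyshev's inequality.
  Otherwise, consider the rows of $J$ with $p_j\ge p:=u/(2N)$. Their values
  $p_j$ sum to at least $u/2$, so there are at least $uk/(4s)=k^{1-o(1)}$ of
  them. Each satisfies
  \[ \Pr[Z_j\ge s]\ge\binom ks p^s(1-p)^k
     \ge\frac12\Big(\frac{uk}{2Ns}\Big)^s. \]
  The right side is $k^{-\delta-o(1)}$ for the first choice of $(u,s)$ and
  $k^{-2/3-o(1)}$ for the second. By independence, one of these rows reaches
  $s$ with probability $1-o(1)$.

  For the third bound, write $\int_0^{u_2}W=\sum_jw_jp'_j$ with
  $0\le p'_j\le p_j$ and $\sum_jp'_j\le u_2$. Lower the marginals in row $j$
  to $p'_j/(2ku_2)$, which cannot increase $V$. All marginals now sum to at
  most $1/2$, so a sampled element is the only one with conditional
  probability at least $1/2$. Hence $V\ge\sum_jw_jp'_j/(4u_2)$.

  Since $W$ is nonincreasing and $u_2=o(1/b)$, \eqref{eq:three} gives
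  \[ \int_0^1W\le4u_2V+u_1W(u_2)+W(u_1)\le(1/\delta+o(1))\,V/b. \]
  The error terms do not depend on $x$ or $w$, and $\delta<1$ was arbitrary.
\end{proof}

The two lemmas agree, including in the leading constant.

\begin{theorem}\label{thm:sharp}
  Over all downwards-closed set systems on finite ground sets, as
  $K\to\infty$,
  \[ \sup\set{\alpha(I):\kappa(I)\le K}=(1+o(1))\,\frac{K\ln K}{\ln\ln K}. \]
\end{theorem}
\begin{proof}
  In Lemma \ref{lem:upper}, take $A=\ln\ln K-\ln\ln\ln K$. Then
  $B=(1+o(1))\ln K/\ln\ln K$ and $B/\lambda\ge\ln\ln K$, which proves the
  upper bound. For the lower bound, fix $\delta\in(0,1)$ and let
  $k=\lfloor\delta K\ln K/\ln\ln K\rfloor$. For large $K$, Lemma
  \ref{lem:rows} gives $\kappa(I_k)\le K$ and $\alpha(I_k)\ge(1-o(1))k$.
\end{proof}

By Theorem \ref{thm:cvz}, the system $I_k$ has a $((1-o(1))b/k)$-balanced
scheme, while no monotone scheme for it is better than
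$((1+o(1))/k)$-balanced. The separation between the two kinds of schemes, a
constant factor in \cite{bz,nv}, is therefore unbounded in general.

\subsection{New Result: Nearly Lossless Rounding Without Contention Resolution}
Matroids have correlation gap at most $e/(e-1)$ \cite{cvz}, and the
intersection of two matroid polytopes is integral \cite{edmonds}. By
Proposition \ref{prop:exact}, both properties follow from $\alpha=1$. We now
show that neither survives, even up to a constant factor, when
$\alpha=1+o(1)$.

The plan is to let feasible sets come mostly from a small family of sparse
sets. An independent sample has little overlap with every member of such a
family, so the correlation gap is large. Gaussian thresholds round any one
point using few sets, but this is not yet enough. The rounded sets must be
declared feasible, which enlarges the polytope and creates new points to
round, and repeating the process makes the family grow rapidly. We control
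the growth with prices. Each generation of sets pays slightly more per
element than the previous one, and the last generation, which contains all
sets, is too expensive to supply many elements. Rounding advances everything
by one generation and pays for this with a slight scaling.

\subsubsection{The construction}
Let $(\ln\ln n)^3/\ln n\le\epsilon\le1$. All estimates below are for
$n\to\infty$, uniformly over this range. Set
\[ \gamma=\frac\epsilon5,\quad \theta=\frac1{1+3\gamma},\quad
   L=\Big\lfloor\frac14\sqrt{\frac{\ln n}{\gamma}}\Big\rfloor,\quad
   t=(1+\gamma)^L,\quad \beta=\frac{\gamma}{2t^2},\quad
   M=\Big\lceil\frac{\ln n}{\beta^2}\Big\rceil. \]
Since $0.9\gamma\le\ln(1+\gamma)\le\gamma$, we have
\begin{equation}\label{eq:t}
  \ln t\ge\tfrac1{10}\sqrt{\epsilon\ln n}-1,\qquad
  t=n^{o(1)},\qquad \beta=n^{-o(1)}.
\end{equation}

Partition $X$ into $\lceil2t\rceil$ \emph{blocks}, each of size at most
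$n/t$. Let $\C_0$ consist of the blocks and the empty set. For
$1\le\ell<L$, let $\C_\ell$ consist of $\C_{\ell-1}$ together with all sets
\[ T\Big(\frac\theta M\sum_{j=1}^M\one_{C^j},\;g\Big),
   \qquad C^1,\dots,C^M\in\C_{\ell-1},\quad g\in\RR^d, \]
where $T$ is as in Section \ref{sec:gauss} and repetitions are allowed.
Finally, let $\C_L=2^X$.

\begin{definition}
  Consider a chain $C_0\sse C_1\sse\dots\sse C_L$ with $C_\ell\in\C_\ell$,
  and put $C_{-1}=\emptyset$. Its \emph{cost} is
  $\sum_{\ell=0}^L(1+\gamma)^\ell\,|C_\ell\sm C_{\ell-1}|$. The chain is
  \emph{affordable} if its cost is at most $n/t$. The set system $I$
  consists of all subsets of the top sets $C_L$ of affordable chains.
\end{definition}

\subsubsection{The integrality gap is small}
\begin{lemma}\label{lem:small}
  For all large $n$, we have $\alpha(I)\le1+\epsilon$.
\end{lemma}
\begin{proof}
  Fix $x\in P(I)$. There is a distribution over affordable chains with
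  $x\le\Ex\one_{C_L}$. Draw $M$ chains $(C^j_\ell)_\ell$ from it
  independently, and let $z^\ell=\frac1M\sum_j\one_{C^j_\ell}$ for
  $-1\le\ell\le L$. By Hoeffding's inequality, each event
  $z^L_i<x_i-\beta$ has probability at most $n^{-2}$. We can therefore fix
  the chains so that $x\le z^L+\beta\one$. Put
  $m_\ell=\|z^\ell-z^{\ell-1}\|_1$. Since every chain is affordable,
  $\sum_{\ell=0}^L(1+\gamma)^\ell m_\ell\le n/t$.

  Using a single standard Gaussian vector $g$, define
  \[ C'_\ell=T(\theta z^{\ell-1},g)\quad(0\le\ell<L),\qquad
     C'_L=T\big(\theta(z^L+2\beta\one),g\big). \]
  These sets are nested, and $C'_\ell\in\C_\ell$ for every $\ell$; in
  particular $C'_0=\emptyset$. The expected cost of this chain is
  \[ \theta\Big(\sum_{\ell=1}^L(1+\gamma)^\ell m_{\ell-1}+t\,m_L
     +2\beta nt\Big)\le\theta(1+2\gamma)\frac nt
     \le\frac nt-\frac{\gamma n}{2t}. \]
  The cost is a sum of $n$ terms in $[0,t]$, and the term for $i$ depends
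  only on $g\cdot v_i$. By Gebelein's inequality \cite{gebelein}, functions
  of two jointly Gaussian variables have correlation at most the absolute
  correlation of those variables. The variance of the cost is thus at most
  $t^2(n+\rho n^2)\le2\rho t^2n^2$. By Chebyshev's inequality, the chain
  fails to be affordable with probability at most
  $8\rho t^4/\gamma^2=2\rho/\beta^2$.

  Let $y=\theta(x+\beta\one)$, which lies in $[\beta/2,1-\beta/2]^X$. The
  set $T(y,g)$ is contained in $C'_L$, so it is feasible whenever the chain
  is affordable. Now take any nonnegative submodular $f$. Fact
  \ref{fact:move}, applied from $\one_S$ to $y$, gives
  $f(S)\le4F(y)/\beta^2$ for every $S\sse X$. Together with Lemma
  \ref{lem:gauss}, this yields
  \[ \max_{S\in I}f(S)\ge\Ex f(T(y,g))-\frac{2\rho}{\beta^2}\cdot
     \frac{4F(y)}{\beta^2}
     \ge\Big(1-O\Big(\frac{\sqrt\rho}\beta\Big)-\frac{8\rho}{\beta^4}\Big)F(y)
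     \ge\Big(1-\frac\gamma2\Big)F(y). \]
  The last step uses $\rho=n^{-1/5}$ and \eqref{eq:t}. Finally,
  $y\ge\theta x$ and $\one-y\ge(1-\beta)(\one-x)$, so
  $F(y)\ge\theta(1-\beta)F(x)$ by Fact \ref{fact:move}. As
  $\beta\le\gamma/2$ and $\gamma\le1/5$, we conclude that
  $\alpha(I)\le(1+3\gamma)/(1-\gamma)\le1+\epsilon$.
\end{proof}

The rounding in this proof outputs $T(y,g)$ if the chain is affordable, and
$\emptyset$ otherwise. It never consults $f$, so it is \emph{oblivious} in
the sense of \cite{dughmi}.

\subsubsection{The correlation gap is large}
It remains to check that the family has stayed small before the last
generation. Let $\C$ consist of the members of $\C_{L-1}$ of size at most
$n/t$.

\begin{lemma}\label{lem:containers}
  We have $\ln|\C|\le n^{3/4+o(1)}$. For every $S\in I$, there is $C\in\C$
  with $|S\sm C|\le n/t^2$.
\end{lemma}
\begin{proof}
  Fact \ref{fact:count} gives
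  $\ln|\C_\ell|\le M\ln|\C_{\ell-1}|+2d\ln(n+1)$ for $1\le\ell<L$, and
  $|\C_0|\le n+1$. Hence $\ln|\C|\le2d(M+1)^L\ln(n+1)$. Since
  $\ln(M+1)=4\ln t+O(\ln\ln n)$, we have
  \[ L\ln(M+1)\le4\gamma L^2+O(L\ln\ln n)\le\big(\tfrac14+o(1)\big)\ln n, \]
  where the lower bound on $\epsilon$ controls the error term. As
  $d=\lceil\sqrt n\rceil$, the first claim follows. For the second, take an
  affordable chain with $S\sse C_L$ and let $C=C_{L-1}$. Each element of $C$
  costs at least $1$, and each element of $C_L\sm C$ costs $t$.
\end{proof}

We can now state the theorem in full.

\begin{theorem}\label{thm:example}
  For all sufficiently large $n$ and all $\epsilon$ with
  $(\ln\ln n)^3/\ln n\le\epsilon\le1$, there is a downwards-closed set
  system $I$ on $n$ elements with the following properties, where
  $\Gamma=\exp(\frac1{11}\sqrt{\epsilon\ln n})$.
  \begin{enumerate}
  \item $\alpha(I)\le1+\epsilon$.
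  \item $\kappa(I)\ge\Gamma$. Hence no contention resolution scheme for $I$,
    monotone or not, is better than $(1/\Gamma)$-balanced.
  \item For some copy $I'$ of $I$, obtained by permuting $X$, the polytope
    $P(I)\cap P(I')$ has integrality gap at least $\Gamma$ for the linear
    objective $\one\cdot x$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The first property is Lemma \ref{lem:small}. Each block is feasible, by
  the chain that repeats it. Thus $x=p\one\in P(I)$ for
  $p=1/\lceil2t\rceil$, and $\one\cdot x\ge n/(3t)$.

  We use a standard consequence of Hoeffding's bounds \cite{hoeffding}.
  Among $m$ binomial or hypergeometric variables with at most $n$ trials
  each, the expected largest excess of a variable over its mean is at most
  $\sqrt{(n\ln m)/2}$. No independence between the variables is needed.

  By Lemma \ref{lem:containers} and \eqref{eq:t},
  \[ \Ex\max_{S\in I}|S\cap R(x)|
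     \le\frac n{t^2}+\Ex\max_{C\in\C}|C\cap R(x)|
     \le\frac n{t^2}+\frac{pn}t+n^{7/8+o(1)}\le\frac{2n}{t^2}. \]
  Therefore $\kappa(I)\ge t/6$.

  Next let $\phi$ be a uniformly random permutation of $X$. For
  $C,C'\in\C$, the variable $|C\cap\phi(C')|$ is hypergeometric with mean at
  most $n/t^2$. So for some $\phi$, all $|\C|^2$ of these intersections have
  size at most $n/t^2+n^{7/8+o(1)}\le2n/t^2$. Let $I'=\phi(I)$. The integer
  points of $P(I)\cap P(I')$ correspond to members of $I\cap I'$, and by
  Lemma \ref{lem:containers} these have at most $4n/t^2$ elements. The point
  $x$ lies in both polytopes, so the integrality gap is at least $t/12$.

  Since $\epsilon\ln n\to\infty$, \eqref{eq:t} gives $t/12\ge\Gamma$ for all
  large $n$.
\end{proof}

\paragraph{Conclusion}
Among downwards-closed set systems, lossless rounding of the multilinear
extension stops exactly at matroids. Rounding with bounded loss extends to
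every system of bounded correlation gap, and Theorem \ref{thm:sharp} gives
the asymptotically exact worst case. Rounding with vanishing loss is possible
for some systems on which contention resolution loses an unbounded factor.
We have not determined how large that factor can be as a function of $n$. In
particular, we do not know whether $\alpha=O(1)$ forces
$\kappa\le\exp(O(\sqrt{\ln n}))$.

\end{document}
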